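# Symmetrically Fair Allocations of Random Goods Appear at $n^2/2$ Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition of indivisible goods into $n$ bundles is *symmetrically envy free up to one good* (symEF1) if each of $n$ agents would be envy free up to one good with any of the bundles. Such partitions need not exist, but simulations by Johnston and Kazachkov suggest that they become common as the number of items $m$ grows. We locate this transition as $n\to\infty$. Valuations are additive, and item values are independent draws from a fixed distribution on $[0,1]$ that has a bounded density, has variance $\sigma^2$, and has $0$ and $1$ in its support.

We prove that the threshold is
$$m=\frac{n^2}{2}\Big(1+\frac{\log(\pi\sigma^2)+o(1)}{\log n}\Big).$$
With high probability, a symEF1 partition exists when $m$ is above the threshold, and none exists when $m>n$ is below it. From the threshold up to any constant multiple of $n^2$, we also determine the smallest achievable bound on the difference between an agent's values for two bundles. It is $(1+o(1))\,\sigma\sqrt{2\pi m/n}\;n^{-m/n^2}$.

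## 1 Introduction & Preliminaries

A food bank packs one box per household before it knows who will collect which box. It would like every household to consider every box fair. Johnston and Kazachkov [JK24] formalized this goal as the search for a symEF1 partition. They showed that one always exists for two agents and may not exist for three or more.

Their experiments with random valuations show a striking pattern. With five agents, any instance with at most five items has a symEF1 partition. About 3% of the sampled instances with seven items have one, and all sampled instances with fifteen items do. They conjecture that for fixed $n$ the probability tends to one as $m\to\infty$.

This leaves the question that a planner faces: how many items do $n$ agents need before symmetric fairness becomes possible? We answer it for large $n$, including the leading constant and the second-order term.

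### 1.1 Contributions

Throughout, item values are independent draws from a fixed distribution $\mathcal D$ on $[0,1]$. We assume that $\mathcal D$ has a bounded density and that its support contains $0$ and $1$. Its mean is $\mu$ and its variance is $\sigma^2$. Our first result also covers symEF$c$, in which $c$ goods may be removed.

**Theorem 1.** *Fix an integer $c\ge1$ and reals $\varepsilon,B>0$. Put*
$$m_\pm=\frac{n^2}{2}\Big(1+\frac{\log(\pi\sigma^2/c^2)\pm\varepsilon}{\log n}\Big).$$
*For all large $n$, uniformly in $m$, the following hold.*

1. *If $m\ge m_+$, a symEF$c$ partition exists with probability at least $1-n^{-B}$.*
2. *If $c=1$ and $n<m\le m_-$, a symEF1 partition exists with probability at most $e^{-\Omega(n)}$. For $c\ge2$, the same holds for symEF$c$ when $k_1n\le m\le m_-$, where $k_1$ is a constant.*

For uniform values and $c=1$, the second-order constant is $\log(\pi/12)$. Allowing any fixed number of removed goods leaves the leading term unchanged.

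The second result concerns the *spread* of a partition, which is the largest difference between one agent's values for two bundles. Define
$$w(k)=\sigma\sqrt{2\pi k}\;n^{-k/n}.$$

**Theorem 2.** *Fix $K\ge1$ and let $\frac{n^2}{2}(1-K/\log n)\le m\le Kn^2$. The minimum spread over all partitions, divided by $w(m/n)$, tends to $1$ in probability as $n\to\infty$.*

Section 2 proves the lower bounds by counting. Section 3 proves existence, which is the main work. Section 4 shows that the coloring condition of [JK24] does not account for these partitions, and Section 5 lists open problems. Our existence proof does not give an efficient algorithm.

### 1.2 Notation

Agent $i\in[n]$ has value $v_{ij}$ for item $j\in[m]$, and $v_i(A)=\sum_{j\in A}v_{ij}$.

**Definition.** A partition $(A_1,\dots,A_n)$ of $[m]$ is *symEF$c$* if, for all $i,a,b\in[n]$, some $S\subseteq A_b$ with $|S|\le c$ satisfies $v_i(A_a)\ge v_i(A_b\setminus S)$. Its *spread* is $\max_{i,a,b}|v_i(A_a)-v_i(A_b)|$. It is an *equipartition* if all bundles have the same size.

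A symEF$c$ partition has spread at most $c$.

Logarithms are natural and $n$ is always large. The letter $C$ and all implied constants may depend on $\mathcal D$ and on the fixed parameters. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. A quantity is *negligible* if its modulus is $n^{-\omega(1)}$.

### 1.3 Related Literature

A symEF$c$ partition is a *consensus $1/n$-division up to $c$ goods*. Manurangsi and Suksompong [MS22] show that every additive instance has one with $c=O(\sqrt n)$. Manurangsi and Meka [MM26], improving on Caragiannis, Larsen, and Shyam [CLS25], show that this order is necessary in the worst case.

The study of fairness under random valuations began with Dickerson et al. [DGK+14]. Without symmetry, and under mild density assumptions, $O(n\log n/\log\log n)$ items suffice for exact envy freeness [MS21]. Those arguments give items to agents who like them, which is impossible when bundles have no designated owners.

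Minimizing spread is a multicolor discrepancy problem. For random matrices and two colors, sharp results are due to Turner, Meka, and Rigollet [TMR20] and to Altschuler and Niles-Weed [AN22]. Fourier methods for two colors appear in [HR19, FS20]. We know of no earlier sharp result in which the number of colors grows with the number of rows. In that setting two colorings overlap in an $n\times n$ table, and near the threshold a typical cell holds only $O(1)$ items.

We borrow three ideas.

- Adding constraints one at a time while tracking the number of solutions goes back to Talagrand. We follow the form used for the symmetric perceptron by Perkins and Xu [PX21] and Altschuler [Alt22].
- Our weights cancel the fluctuation of a sum of squares, in the spirit of the corrections in [ALS21, SS23].
- Applying the Brascamp–Lieb inequality to a Fourier integral is Ball's method for sections of the cube [Bal86, Bal89].

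## 2 Existence Fails Below the Threshold

Let $m=O(n^2)$ and fix a small $\varepsilon'>0$. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ the average value of every item over the agents lies in $(1\pm\varepsilon')\mu$. On this event, every partition of spread at most $S$ satisfies
$$(1-\varepsilon')|A_a|\le(1+\varepsilon')|A_b|+S/\mu\qquad\text{for all }a,b.\tag{1}$$
It therefore suffices to take union bounds over partitions that satisfy (1).

**Lemma 3.** *For $\varepsilon\in(0,1)$ and $K\ge1$ there is a constant $k_1$ with the following property. If $k=m/n\in[k_1,Kn]$, then with probability $1-e^{-\Omega(n)}$ every partition has spread greater than $(1-\varepsilon)w(k)$.*

*Proof.* Since $w(k)=O(\sqrt k)$, inequality (1) forces all bundles to have size at least $(1-3\varepsilon')k$ when $k_1$ is large. By the local limit theorem for bounded densities, an agent's value for such a bundle has density at most $(1+2\varepsilon')/(\sigma\sqrt{2\pi k})$.

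Fix a partition and an agent. Choose her least valued bundle and condition on its value. For small $\varepsilon'$, her $n$ values lie within $(1-\varepsilon)w(k)$ of each other with probability at most $n\big((1-\varepsilon/2)n^{-k/n}\big)^{n-1}$. The agents are independent and there are at most $n^{nk}$ partitions. The union bound is thus $n^{n+k}(1-\varepsilon/2)^{n(n-1)}=e^{-\Omega(n^2)}$. ∎

**Lemma 4.** *Fix $k_1$. If $n<m\le k_1n$, a symEF1 partition exists with probability at most $e^{-\Omega(n)}$.*

*Proof.* Write $m=n+r$. Values are almost surely positive and some bundle has two items, so a symEF1 partition has no empty bundle. By (1), its bundle sizes are at most a constant $k_2$. Hence at least $r/k_2$ bundles have two or more items, and we can select $\Omega(r)$ disjoint pairs of bundles $(A,A')$ with $|A|\ge2$.

With probability $\Omega(1)$, a given agent values every item of $A$ above $1/2$ and every item of $A'$ below $1/(2k_2)$. This violates symEF1. These events are independent over pairs and agents, so the partition is symEF1 with probability $e^{-\Omega(rn)}$.

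An unordered partition into $n$ nonempty bundles is determined by a forest with $r$ edges. There are at most $m^{2r}$ such forests, and the union bound finishes the proof. ∎

## 3 Existence Above the Threshold

We prove existence for one block of items whose bundles start with small *offsets*. The offsets will later absorb leftover items and other blocks.

**Proposition 5.** *Fix $\varepsilon\in(0,1)$ and $K,B\ge1$. Let $m=nk$ for an integer $k\in[n/K,Kn]$ with $w(k)\le K$, and fix offsets $u_{ia}\in[-K,K]$. With probability at least $1-n^{-B}$, there is an equipartition such that, for every agent $i$:*

1. *the numbers $v_i(A_a)+u_{ia}$, $a\in[n]$, lie in an interval of length $(1+\varepsilon)w(k)$;*
2. *every bundle contains at least $K$ items worth at least $1-\varepsilon$ to $i$.*

Each agent will give every equipartition a random weight of mean one, which vanishes unless the first condition holds for her. We multiply in these weights one agent at a time and show that the total stays positive.

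Our variance estimate alone would bound the failure probability of a step only by $O(n^{-1/12})$, which is too weak for $n$ steps. We therefore also compute the second moment in a Sobolev norm. That computation still involves only pairs of partitions, but it controls a moment of arbitrarily high order.

The hypotheses of Proposition 5 are in force through Section 3.5 and in Appendix A. We set
$$\delta=n^{-1/12},\qquad\kappa=\log^{-2}n,\qquad L=\log^3n,\qquad\beta=\frac{\log(1+\varepsilon/2)}{4K}.$$

### 3.1 How Two Partitions Overlap

Write $x(j)$ for the bundle of item $j$ in an equipartition $x$. Given $x$ and $y$, the *cell* $e=(a,b)$ consists of the items with $x(j)=a$ and $y(j)=b$. Let $N_e$ be its size, and put $\alpha_e=N_e/k$ and $Q=N/k-\mathbf 1\mathbf 1^{\mathsf T}/n$.

A cell is *heavy* if $N_e>n^{0.01}$. Write $Q=Q^{\rm light}+Q^{\rm heavy}$, where $Q^{\rm heavy}$ has entry $\alpha_e$ in each heavy cell and is zero elsewhere. Define
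$$H=\sum_{e\text{ heavy}}\alpha_e^2,\qquad X=\sum_{e\text{ heavy}}\alpha_e(1-\alpha_e),\qquad T=k(H+X),$$
$$\Psi=k\big[(\log n-3\beta)H+X\log^{3/4}n\big].$$
Thus $T$ counts the items in heavy cells. Let $\mathcal E$ be the event that
$$\|Q^{\rm light}\|\le\delta\qquad\text{and}\qquad\big|\|Q^{\rm light}\|_F^2-n/k\big|\le\delta .$$
In the next two lemmas, $x$ is fixed and $y$ is a uniformly random equipartition.

**Lemma 6.** $\Pr(\mathcal E^c)\le\exp(-n^{1.1})$.

*Proof.* We use Maurey's inequality [Mau79]. If a function of a uniform permutation of $[m]$ changes by at most $b$ under a transposition, it deviates from its mean by $t$ with probability at most $2\exp(-\Omega(t^2/(mb^2)))$.

Let $P=kQ^{\rm light}$, and let $\|P\|_\square$ be the maximum of $u^{\mathsf T}Pv$ over sign vectors $u,v$. Except with negligible probability no cell is heavy, and then $P=N-\mathbb EN$. The hypergeometric variance therefore gives $\mathbb E\|P\|_F^2=nk(1+O(1/n))$. Maurey's inequality for the $4^n$ functions $u^{\mathsf T}Nv$ gives $\mathbb E\|P\|_\square=O(n^{3/2})$.

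The entries of $P$ are always $O(n^{0.01})$, and a transposition changes at most four of them. Hence, except with probability $\exp(-\Omega(n^{1.18}))$, the Frobenius condition holds and $\|P\|_\square\le n^{1.6}$. In that case
$$\|P\|^4\le\sum_{a,b}P_{ab}\sum_{a',b'}P_{a'b}P_{a'b'}P_{ab'}\le Cn^{2.03}\|P\|_\square\le(\delta k)^4.\qquad∎$$

**Lemma 7.** $\mathbb E\exp\big((1+\kappa)\Psi+2\beta T+kX\log^{3/4}n\big)\le2$.

*Proof.* The probability that $t$ given items land in given bundles of $y$ is at most
$$\prod_{l=0}^{t-1}\frac{k-\lfloor l/n\rfloor}{m-l}\le n^{-t}\exp\Big(\sum_{l<t}\frac n{m-l}\Big)\le\Big(\frac{(em)^{1/k}}{n}\Big)^t,$$
and $(em)^{1/k}=1+o(1)$.

The exponent in the lemma is a sum over heavy cells. Summing over the set of heavy cells and their contents bounds the expectation by $(1+\sum_{n^{0.01}<t\le k}b_t)^{n^2}$. Here, with $\alpha=t/k$,
$$\log b_t=\log\binom kt-(1-o(1))\,t(1-\alpha)\log n+\beta t(2-3\alpha)+o(t).$$

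If $\alpha\le0.9$, use $\log\binom kt\le t\log(e/\alpha)$. This is at most $0.991\,t\log n$ when $\alpha\le0.001$, and it is $O(t)$ otherwise. In both cases $\log b_t\le-\Omega(t\log n)$.

If $\alpha>0.9$, put $u=1-\alpha$. The first two terms total at most $ku\log\frac{e}{u\sqrt n}\le k/\sqrt n$, and the third is at most $-0.7\beta t$.

So $b_t\le e^{-\beta t/2}$ throughout, which proves the lemma. ∎

### 3.2 Weighting a Partition

Fix one agent. Standardize her values as $z_j=(v_{ij}-\mu)/\sigma$, and divide her offsets by $\sigma$. Put
$$w_0=(1+\varepsilon/2)\frac{w(k)}\sigma,\qquad w_1=\frac\varepsilon2\cdot\frac{w(k)}\sigma,\qquad s=\frac{w_0}{2\sqrt\pi},\qquad\Lambda=\frac{\sqrt{2\pi k}}{w_0}.$$
Then $n^{-O(1)}\le s\le O(1)$, $\Lambda^{-2}=2s^2/k$, and
$$\tfrac13\log n\le\log\Lambda\le\tfrac kn(\log n-4\beta).\tag{2}$$

Let $g$ be the density of the sum of two independent uniform variables on centered intervals of lengths $w_0$ and $w_1$. Then $g\le1/w_0$, and its Fourier transform is $\hat g(t)=\operatorname{sinc}(w_0t/2)\operatorname{sinc}(w_1t/2)$, where $\operatorname{sinc}t=\sin t/t$. Let
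$$h(z)=1+\frac{z^2-1}{2k}.$$

A *family* $x$ is a list of $n'$ disjoint bundles of $k$ items, where $n-O(1)\le n'\le n$, with offsets $u_a=O(1)$. Only Appendix A needs $n'<n$. Two families that we compare have the same $n'$, and their $N$ and $Q$ are defined as before with $n'$ in place of $n$. Define
$$G_x=\prod_{j\text{ covered by }x}h(z_j)\int_{\mathbb R}\prod_ag\Big(u_a+\sum_{x(j)=a}z_j-t\Big)dt,\qquad p_x=\mathbb EG_x,\qquad f_x=\frac{G_x}{p_x}.$$
The weight $f_x$ is nonnegative and has mean one. For an equipartition, $f_x>0$ implies the first condition of Proposition 5.

Let $\psi(t)=\mathbb Eh(z)e^{itz}$ and $\chi(t)=\mathbb Eh(z)^2e^{itz}$. Note that $\chi(0)=1+O(k^{-2})$. Both $\psi$ and $\chi/\chi(0)$ are characteristic functions of laws whose densities are $1+O(1/k)$ times that of $z$. If $\varphi$ is either of them, then $\int|\varphi|^2=O(1)$ and
$$|\varphi(t)|\le e^{-\Omega(\min(t^2,1))},\qquad\log|\varphi(t)|=-\tfrac{t^2}2+O\big(\tfrac{t^2}k+t^4\big)\ \text{ for small }t.\tag{3}$$
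Laplace's method then gives
$$\int|\varphi|^{1/\tau}\le\sqrt{2\pi\tau}\;e^{O(\tau+1/k)}\qquad(0<\tau\le\tfrac12).\tag{4}$$

We have $p_x=\int\prod_a\gamma(t-u_a)\,dt$, where $\gamma$ is the probability density with Fourier transform $\hat g\psi^k$. By (4), $\sqrt{2\pi k}\,\gamma\le1+O(1/k)$ everywhere.

**Lemma 8.** *We have $p_x=\Omega((2\pi k)^{-n'/2})$. If $x'$ arises from $x$ by deleting $r=O(1)$ bundles, then $p_x\ge(1-o(1))(2\pi k)^{-r/2}p_{x'}$.*

*Proof.* Write the frequency in the inversion formula for $\gamma(t)$ as $\xi/\sqrt k$. By (3), the range $|\xi|>\log k$ is negligible. In the remaining range, if $t=O(1)$, the integrand has modulus $e^{-\xi^2/2}(1+O((\xi^2+\xi^4)/k))$ and phase $O((|\xi|+|\xi|^3)/\sqrt k)$. Taking real parts gives $\sqrt{2\pi k}\,\gamma(t)=1+O(1/k)$. Integrating the product over $|t|\le1$ proves the first claim.

The same inversion gives $\sqrt{2\pi k}\,\gamma(t)=e^{-t^2/2k}+o(1)$ uniformly in $t$. So for fixed $\varepsilon'>0$, the range $|t|>\varepsilon'\sqrt k$ contributes an $e^{-\Omega(n)}$ fraction of $p_{x'}$. On the remaining range, each deleted factor is at least $(1-\varepsilon'^2)(2\pi k)^{-1/2}$. Since $\varepsilon'$ is arbitrary, the second claim follows. ∎

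Fourier inversion now gives
$$f_x=C_x\Big(\frac k{2\pi}\Big)^{\frac{n'-1}2}\int_{\theta\perp\mathbf 1}\prod_a\hat g(\theta_a)e^{i\theta_au_a}\prod_jh(z_j)e^{i\theta_{x(j)}z_j}\,d\theta,\tag{5}$$
where $C_x=(n')^{-1/2}(2\pi k)^{-(n'-1)/2}/p_x=O(1)$.

For an item covered by both $x$ and $y$, put $\ell_j=\theta_{x(j)}-\eta_{y(j)}$ and $\varphi_j=\chi/\chi(0)$. For an item covered by only one of them, omit the missing term of $\ell_j$ and put $\varphi_j=\psi$. Ignore all other items. Then $R(x,y):=\mathbb Ef_xf_y\le C\,I(x,y)$, where
$$I(x,y)=\Big(\frac k{2\pi}\Big)^{n'-1}\iint_{\theta,\eta\perp\mathbf 1}\prod_a|\hat g(\theta_a)\hat g(\eta_a)|\prod_j|\varphi_j(\ell_j)|\,d\theta\,d\eta .$$

### 3.3 Bounding the Correlation of Any Two Partitions

We use Ball's form of the Brascamp–Lieb inequality [Bal89]. Suppose nonzero linear forms $\ell_e$ on $\mathbb R^d$ give a positive definite quadratic form $\mathsf q=\sum_e\ell_e^2$. Their *leverages* $\tau_e=\max\ell_e^2/\mathsf q$ sum to $d$, and for nonnegative functions $\phi_e$,
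$$\int\prod_e\phi_e(\ell_e)\le\frac{(2\pi)^{d/2}}{\sqrt{\det\mathsf q}}\prod_e\Big(\frac1{\sqrt{2\pi\tau_e}}\int_{\mathbb R}\phi_e^{1/\tau_e}\Big)^{\tau_e}.$$

For a set $J$ of items, let $I_J\ge I$ be the integral $I$ without the factors indexed by $J$. On $\mathbf 1^\perp\times\mathbf 1^\perp$, consider the *item forms* $\ell_j$ for $j\notin J$ and the *bundle forms* $s\theta_a$ and $s\eta_b$. Let $kM_J$ be the matrix of their sum of squares.

Let $\lambda_i$ be the singular values of $Q$ compressed to $\mathbf 1^\perp$. The eigenvalues of $M_\emptyset$ are $1+s^2/k\pm\lambda_i$. Passing to $M_J$ weakly lowers each eigenvalue, by at most $2|J|/k$ in total, and leaves each at least $s^2/k$.

**Lemma 9.** *If all item forms have leverage at most $1/2$, then*
$$\log I_J\le C-\tfrac12\log\det M_J+C\sum_{j\notin J}\tau_j^2+C\sum_{\text{bundle forms }e}(\tau_e-\tfrac12)_+ .$$

*Proof.* Apply Brascamp–Lieb, and use (4) for the item forms. A bundle form carries the function $\phi(t)=|\hat g(t/s)|\le|\operatorname{sinc}(\sqrt\pi t)|$.

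Ball's integral inequality [Bal86] states that $\int|\operatorname{sinc}|^p\le\pi\sqrt{2/p}$ for $p\ge2$. It gives $\int\phi^{1/\tau}\le\sqrt{2\pi\tau}$ for $\tau\le1/2$, so such a form contributes a factor of at most one. Since $\int\phi=O(1)$, Hölder's inequality between $L^1$ and $L^2$ bounds the factor by $e^{C(\tau-1/2)}$ when $\tau>1/2$. ∎

**Lemma 10.** *For any two equipartitions,*
$$\log I\le C+o(\|Q\|_F^2)+\Xi,\qquad\text{where}\quad\Xi=\sum_{\lambda_i>1-\kappa}\log\Lambda-\frac12\sum_{\lambda_i\le1-\kappa}\log(1-\lambda_i^2).$$

*Proof.* Put $F=1+\|Q\|_F^2$, so that $\Xi=O(F\log n)$. We first show that every $J$ satisfies
$$-\tfrac12\log\det M_J\le\Xi+o(F)+C|J|\log^3n/k.\tag{6}$$
For $\lambda_i>1-\kappa$, bound the eigenvalue of $M_J$ that corresponds to $1+s^2/k-\lambda_i$ below by $s^2/k$. Its partner in $M_\emptyset$ is at least $2-\kappa$, and $(2-\kappa)s^2/k=(1-\kappa/2)\Lambda^{-2}$. All eigenvalues of $M_\emptyset$ not bounded in this way are at least $\kappa$. Lowering one of them by $t$, to a value that is still $n^{-O(1)}$ or more, lowers its logarithm by at most $Ct\log n/\kappa$. This proves (6).

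Now start from $J=\emptyset$, and repeatedly add to $J$ an item whose current leverage exceeds $n^{-1/2}$. Each step multiplies the determinant by at most $1-n^{-1/2}$, and $\det M_\emptyset=O(1)$. By (6), the process ends with $|J|=O(F\sqrt n\log n)$. The last term of (6) is then $o(F)$.

It remains to bound the two sums in Lemma 9. Only $O(F)$ eigenvalues of $M_J$ are below $1/2$, and their eigenspaces contribute $O(F)$ to the total leverage. The other eigenspaces contribute at most $4/k$ to each $\tau_j$. Hence
$$\sum_{j\notin J}\tau_j^2\le\frac4k\cdot2n+n^{-1/2}O(F)=O(1)+o(F).$$

Suppose bundle $a$ of $x$ retains $d$ items outside $J$, of which $d_b$ lie in bundle $b$ of $y$. Then
$$s^2\theta_a^2+\sum_b\big[d_b(\theta_a-\eta_b)^2+s^2\eta_b^2\big]\ge s^2\theta_a^2\Big(1+\frac d{d+s^2}\Big).$$
So the leverage of $s\theta_a$ is at most $1/2+O(1/k)$ when $d\ge k/2$. The same holds for bundles of $y$. At most $4|J|/k=o(F)$ bundles have $d<k/2$, so the second sum is also $O(1)+o(F)$. ∎

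### 3.4 Typical Pairs Are Nearly Uncorrelated

Write $\xi=\sqrt k\,\theta$ and $\zeta=\sqrt k\,\eta$. Let $\mathfrak M$ be the set of $\theta\perp\mathbf 1$ for which
$$\|\xi\|_\infty\le L,\qquad\big||\xi|^2-n\big|\le n^{2/3},\qquad\sum_a\xi_a^4\le4n.$$
Let $f_x^{\mathfrak M}$ be (5) with the integral restricted to $\mathfrak M$. We measure how atypical a pair of families is by
$$\Delta=\|Q\|+\big|\|Q\|_F^2-n/k\big|+n^{-1/3}.$$

**Lemma 11.** *If $\Delta\le\log^{-1/2}n$, the part of $I(x,y)$ outside $\mathfrak M\times\mathfrak M$ is negligible. For every family $x$, the difference $\mathbb Ef_x^{\mathfrak M}-1$ is negligible.*

*Proof.* The *energy* of a bundle is the sum of $\min(\ell_j^2,1)$ over its items. Split each bundle into nine fixed groups of at most $k/8$ items. If $J$ is one of these groups, then $M_J\succeq1/2$, $\det M_J=\Omega(1)$, and all leverages are $O(1/k)$. So $I_J=O(1)$ by Lemma 9. Wherever a bundle has energy above $\log^2n$, the factors of one of its groups multiply to $e^{-\Omega(\log^2n)}$ by (3). That region is therefore negligible.

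Suppose next that all energies are at most $\log^2n$. We claim that $\|\xi\|_\infty,\|\zeta\|_\infty\le L$. View the $2n'$ bundles as vertices with labels $\theta_a$ and $\eta_b$, and view each item as an edge between its two bundles. An item covered only once joins its bundle to an extra vertex with label $0$.

Put $d=10\log n/\sqrt k$. At each bundle, at most $k/100$ edges have $|\ell_j|>d$. A set $S$ of at most $n'$ bundles spans at most $k|S|/4+k\|Q\||S|/2$ edges. Hence at least $k|S|/5$ edges with $|\ell_j|\le d$ leave $S$.

Let $\nu$ be a median of the bundle labels, and let $S_t$ be the set of bundles with label above $t$. For $t\ge\max(\nu,0)+d$, we obtain $|S_{t-d}|\ge\frac65|S_t|$. So all labels are at most $\max(\nu,0)+O(d\log n)$. By symmetry they are at least $\min(\nu,0)-O(d\log n)$. The labels sum to zero, which forces $|\nu|=O(d\log n)$ and proves the claim.

On the box $\|\xi\|_\infty,\|\zeta\|_\infty\le L$, estimate (3) bounds the normalized integrand by $\exp(\xi^{\mathsf T}Q\zeta+O(L^4))$ times the standard Gaussian density on $\mathbf 1^\perp\times\mathbf 1^\perp$. Under that density, $\mathbb Ee^{2\xi^{\mathsf T}Q\zeta}=\prod_i(1-4\lambda_i^2)^{-1/2}=O(1)$. The functions $\sum_a\min(|\xi_a|,L)^p$ for $p=2,4$ are $O(L^3\sqrt n)$-Lipschitz. By Gaussian concentration, the part of the box outside $\mathfrak M\times\mathfrak M$ has measure at most $\exp(-n^{1/4})$. Cauchy–Schwarz completes the first claim.

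For the second claim, take expectations in (5). The region $|\xi_a|>L$ contributes at most
$$C\sqrt n\Big(\frac k{2\pi}\Big)^{\frac{n'-1}2}\Big(\int|\psi|^k\Big)^{n'-2}\int_{|t|>L/\sqrt k}|\psi|^k,$$
which is negligible by (3) and (4). The same Gaussian concentration handles the rest. ∎

We now introduce the Sobolev norm. Fix $q=24(B+3)$. The variable $z$ ranges over an interval of length $1/\sigma$. For $C^1$ functions on that interval, consider inner products
$$\langle F,G\rangle=\mathbb EF\;\overline{\mathbb EG}+[F,G]$$
of two kinds:

- The *$L^2$ product* has $[F,G]=\operatorname{Cov}(F,G)$. Here we put $\rho=1$.
- The *Sobolev product* $\langle\cdot,\cdot\rangle_*$ has $[F,G]=\frac{q-1}\sigma\int F'\overline{G'}$. Here we put $\rho=(q-1)/\sigma^2$.

In both cases $[z,z]=\rho$ and $[F,F]\le\rho\|F'\|_\infty^2$. Extend both to functions of $(z_1,\dots,z_m)$ as tensor products.

**Lemma 12.** *Every linear combination $F$ of $1$ and the functions $f_x^{\mathfrak M}$ satisfies $\|F\|_{L^q}\le\|F\|_*$.*

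*Proof.* First let $F$ be a real function of one variable. Put $a=\mathbb EF$ and $b=\int|F'|$, so that $|F-a|\le b$. Convexity and Bonami's two-point inequality [Bon70] give
$$\mathbb E|F|^q\le\tfrac12\big(|a+b|^q+|a-b|^q\big)\le\big(a^2+(q-1)b^2\big)^{q/2}\le\|F\|_*^q .$$
The complex case follows by adding the squared norms of the real and imaginary parts.

Next let $F$ be a finite sum of products of one-variable functions. Write $F=\sum_le_l(z_m)F_l(z_1,\dots,z_{m-1})$ with $e_l$ orthonormal for $\langle\cdot,\cdot\rangle_*$. The one-variable case, Minkowski's inequality, and induction on $m$ give
$$\|F\|_{L^q}^2\le\Big\|\sum_l|F_l|^2\Big\|_{L^{q/2}}\le\sum_l\|F_l\|_{L^q}^2\le\|F\|_*^2 .$$
Finally, Riemann sums over the compact set $\mathfrak M$ converge in both norms. ∎

**Lemma 13.** *For either inner product, the following hold.*

1. *If two families have $\Delta\le\log^{-1/2}n$, then $\langle f_x^{\mathfrak M},f_y^{\mathfrak M}\rangle=1+O(\Delta)$.*
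2. *Any two equipartitions satisfy $|\langle f_x^{\mathfrak M},f_y^{\mathfrak M}\rangle|\le\exp\big(\rho\max_{\mathfrak M\times\mathfrak M}\xi^{\mathsf T}Q\zeta+O(\sqrt n)\big)$.*

*Proof.* Let $F_t(z)=h(z)e^{itz}/\psi(t)$, which has mean one. With $\xi$ standard Gaussian on $\mathbf 1^\perp$, we can write $f_x^{\mathfrak M}=\mathbb E_\xi\big[\Phi_x(\xi)\prod_jF_{\theta_{x(j)}}(z_j)\big]$, where
$$\Phi_x=C_x\mathbf 1_{\mathfrak M}\,e^{|\xi|^2/2}\prod_a\hat g(\theta_a)e^{i\theta_au_a}\psi(\theta_a)^k .$$
By (3), $\Phi_x=O(1)$. By Lemma 11, $\mathbb E\Phi_x-1$ is negligible. Put $\omega_{ab}=[F_{\theta_a},F_{\eta_b}]$. For independent $\xi$ and $\zeta$,
$$\langle f_x^{\mathfrak M},f_y^{\mathfrak M}\rangle=\mathbb E\Big[\Phi_x(\xi)\overline{\Phi_y(\zeta)}\prod_{a,b}(1+\omega_{ab})^{N_{ab}}\Big].\tag{7}$$

*Expanding the product.* On $\mathfrak M$, write $F_{\theta_a}=1+i\xi_az/\sqrt k+V_a$. Differentiation gives
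$$V_a'(z)=(1-\xi_a^2)z/k+O(L^3k^{-3/2}).$$
In particular $\sum_a[V_a,V_a]=O(1/k)$. Define $W_b$ in the same way from $F_{\eta_b}$. We evaluate $\sum N_{ab}\omega_{ab}$ using $N=\frac k{n'}\mathbf 1\mathbf 1^{\mathsf T}+kQ$.

Since $\sum_a\xi_a=0$ and $|\xi|^2=n'(1+O(n^{-1/3}))$, the average of the $F_{\theta_a}$ has derivative $O(n^{-4/3})$. This cancellation is the purpose of $h$. The first part of $N$ therefore contributes $O(n^{-2/3})$.

The second part contributes
$$\rho\,\xi^{\mathsf T}Q\zeta+\xi^{\mathsf T}Q\,\mathbf b(\zeta)+\mathbf a(\xi)^{\mathsf T}Q\zeta+O(\|Q\|).$$
Here $\mathbf b_b=i\sqrt k\,[z,W_b]$ and $\mathbf a_a=-i\sqrt k\,[V_a,z]$, and both vectors have length $O(1)$. The last term bounds $k\sum Q_{ab}[V_a,W_b]$.

Next, $\omega_{ab}=\rho\xi_a\zeta_b/k+O(L^3k^{-3/2})$. Splitting $N$ in the same way and using the fourth-moment condition in $\mathfrak M$ gives
$$\sum N_{ab}\omega_{ab}^2=\rho^2n/k+O(\|Q\|+n^{-1/3}).$$
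The cubic terms total $O(L^6/n)$. Hence, on $\mathfrak M\times\mathfrak M$,
$$\sum N_{ab}\log(1+\omega_{ab})=\rho\,\xi^{\mathsf T}Q\zeta-\frac{\rho^2n}{2k}+\xi^{\mathsf T}Q\mathbf b+\mathbf a^{\mathsf T}Q\zeta+O(\|Q\|+n^{-1/3}).\tag{8}$$
Equipartitions have $\|Q\|\le1$, so part 2 follows.

*Averaging.* Now assume $\Delta\le\log^{-1/2}n$, and put $t_i=\rho\lambda_i$. Then $\max t_i=O(\Delta)$ and $\sum t_i^2=\rho^2n/k+O(\Delta)$. Let $\tilde\xi_i,\tilde\zeta_i$ be the coordinates of $\xi,\zeta$ in the singular bases.

Consider the Gaussian law under which the pairs $(\tilde\xi_i,\tilde\zeta_i)$ are independent, with unit variances and correlations $t_i$. Let $\mathcal K$ be its density relative to the standard law. Then $\mathbb E\mathcal K^2=\prod(1-t_i^2)^{-1}=O(1)$, and
$$\log\mathcal K=\rho\,\xi^{\mathsf T}Q\zeta-\tfrac12\sum t_i^2-\tfrac12\sum t_i^2(\tilde\xi_i^2+\tilde\zeta_i^2-2)+O\Big(\sum t_i^3(1+\tilde\xi_i^2+\tilde\zeta_i^2)\Big).$$
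The last two terms have subexponential norm $O(\Delta)$. So do $\xi^{\mathsf T}Q\mathbf b$ and $\mathbf a^{\mathsf T}Q\zeta$ on $\mathfrak M\times\mathfrak M$, because each is Gaussian with variance $O(\Delta^2)$ once the argument of $\mathbf b$ or $\mathbf a$ is fixed.

By (8), the product in (7) therefore equals $\mathcal K(1+\mathsf e)$ on $\mathfrak M\times\mathfrak M$, where $\mathsf e$ has $L^2$ norm $O(\Delta)$ on that set. By Cauchy–Schwarz, (7) equals $\mathbb E[\Phi_x\overline{\Phi_y}\mathcal K]+O(\Delta)$.

Under the correlated law, Gebelein's inequality [Geb41] bounds the covariance of $\Phi_x(\xi)$ and $\Phi_y(\zeta)$ by $\max t_i\cdot\|\Phi_x\|_2\|\Phi_y\|_2=O(\Delta)$. Both means are negligibly far from one, which proves part 1. ∎

Lemmas 11 and 13 together give
$$R(x,y)=1+O(\Delta)\qquad\text{whenever }\Delta\le\log^{-1/2}n.\tag{9}$$
The next lemma merges (9) with Lemma 10. Its proof is a case analysis, which we give in Appendix A.

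**Lemma 14.** *For two equipartitions satisfying $\mathcal E$, we have $\log I\le C+\Psi/n$ and $n\log R\le Cn\delta+\Psi$. For any two equipartitions, $n\log I$ and $n\log R$ are at most $n^{1.02}+\Psi$.*

### 3.5 Adding the Agents One at a Time

*Proof of Proposition 5.* Let $f_{i,x}$ be the weight of agent $i$. Write $\mathbb E_x$ for the average over equipartitions, and put
$$W_t(x)=\prod_{i\le t}f_{i,x},\qquad Z_t=\mathbb E_xW_t(x).$$
Call a pair $(x,y)$ *ordinary* if it satisfies $\mathcal E$ and $T\le\delta n$. Ordinary pairs have $\Delta=O(\delta)$. Define
$$\Gamma=1+I+\max_i|\langle f_{i,x}^{\mathfrak M},f_{i,y}^{\mathfrak M}\rangle_*|,\qquad\Theta_t=\mathbb E_{x,y}\big[W_t(x)W_t(y)\,\Gamma\,\mathbf 1_{\text{not ordinary}}\big].$$

*Step 1: pairs that are not ordinary carry little weight.* On $\mathcal E$, the maximum in Lemma 13(2) is at most $2n\delta+L^2T/k$. Also $\Psi\le T\log n$. By Lemma 14, $\log\Gamma\le Cn\delta+\beta T$ on $\mathcal E$, and $\log\Gamma=O(n\log n)$ always. Since the agents are independent, Lemma 14 gives
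$$\mathbb E\Theta_t\le e^{Cn\delta}\,\mathbb E_{x,y}\big[e^{\Psi+\beta T}\mathbf 1_{T>\delta n}\big]+e^{n^{1.03}}\,\mathbb E_{x,y}\big[e^\Psi\mathbf 1_{\mathcal E^c}\big].$$

If $T>\delta n$, then $\beta T+kX\log^{3/4}n\ge\frac12n\delta\log^{3/4}n$. Indeed, either $T>k/2$, or all heavy cells have $\alpha_e\le1/2$ and so $kX\ge T/2$. By Lemma 7, the first term is at most $\exp(-\frac13n\delta\log^{3/4}n)$.

By Hölder's inequality with exponent $1+\kappa$ and Lemmas 6 and 7, the second term is at most $2\exp(n^{1.03}-\kappa n^{1.1}/2)$. Markov's inequality now shows that, except with negligible probability,
$$\Theta_t\le\exp(-n\delta\log^{1/2}n)\qquad\text{for all }0\le t\le n.\tag{10}$$

*Step 2: one more agent rarely halves the weight.* Call $t$ *safe* if $\Theta_t$ obeys the bound in (10) and $Z_t\ge\exp(-n\delta\log^{1/4}n)$. Condition on the first $t$ agents, and suppose $t<n$ is safe. Then $\Theta_t/Z_t^2$ is negligible.

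The ratio $Y=Z_{t+1}/Z_t$ is the average of $f_{t+1,x}$ with weights proportional to $W_t(x)$, so $\mathbb EY=1$. Let $Y^{\mathfrak M}$ be the same average of $f^{\mathfrak M}_{t+1,x}$.

Expand $\|Y-Y^{\mathfrak M}\|_{L^2}^2$ and $\|Y^{\mathfrak M}\|_*^2$ over pairs $(x,y)$. The pairs that are not ordinary have total weight $O(\Theta_t/Z_t^2)$ and contribute $O(\Theta_t/Z_t^2)$ to each expansion. By Lemma 11, $\|Y-Y^{\mathfrak M}\|_{L^2}$ is negligible. By Lemmas 11–13,
$$\|Y^{\mathfrak M}-1\|_{L^q}^2\le\|Y^{\mathfrak M}\|_*^2-2\operatorname{Re}\mathbb EY^{\mathfrak M}+1=O(\delta).$$
Therefore
$$\operatorname{Var}Y=O(\delta),\qquad\Pr(Y<\tfrac12)=O(\delta^{q/2})=O(n^{-B-3}).$$

*Step 3: all times are safe.* Before the first unsafe time, put $D_t=\min\{1,\log\max(Y,\frac12)\}$. From that time on, put $D_t=0$. At safe times $D_t\ge(Y-1)-(Y-1)^2$, so each $D_t$ has conditional mean at least $-C\delta$. Since $|D_t|\le1$ and $n\delta^2=n^{5/6}$, Azuma's inequality shows that all partial sums are at least $-(C+1)n\delta$, except with negligible probability.

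Suppose that this holds, that (10) holds, and that $Y\ge1/2$ at every safe time. Then $\log Y\ge D_t$ at each step. By induction every time is safe, and $Z_n\ge e^{-O(n\delta)}$. These events fail with probability $O(n^{-B-2})$.

*Step 4: bundles contain valuable items.* Fix $x$, an agent $i$, and a bundle. Let $\mathcal F$ be the event that the bundle has fewer than $K$ items worth at least $1-\varepsilon$ to $i$. Under the law weighted by $h$, this event has probability $e^{-\Omega(k)}$. Bounding that bundle's factor $g$ by $1/w_0$ gives
$$\mathbb E[f_{i,x}\mathbf 1_{\mathcal F}]\le p_x^{-1}w_0^{-1}e^{-\Omega(k)}\|\gamma\|_\infty^{n-2}=e^{-\Omega(n)}.$$
By Markov's inequality, with probability $1-e^{-\Omega(n)}$ the equipartitions that violate the second condition contribute only $e^{-\Omega(n)}$ to $Z_n$. As $Z_n\ge e^{-o(n)}$, some equipartition has positive weight and satisfies the second condition. Positive weight implies the first. ∎

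### 3.6 From One Block to Any Number of Items

The function $\log w(k)$ is concave, and it is decreasing for $k\ge n/\log n$. For fixed $a$,
$$w\Big(\frac n2\Big(1+\frac a{\log n}\Big)+O(1)\Big)\longrightarrow\sigma\sqrt\pi\,e^{-a/2}.\tag{11}$$

*Proof of Theorem 2.* Lemma 3 gives the lower bound. For the upper bound, place $m\bmod n$ items in distinct bundles and treat their values as offsets. Apply Proposition 5 to the other items, with $k=\lfloor m/n\rfloor$. Here $w(k)=(1+o(1))w(m/n)$, which is $O(1)$ by (11). ∎

*Proof of Theorem 1.* By (11), $w(m_\pm/n)\to ce^{\mp\varepsilon/2}$.

For part 2, take $k_1$ large. Concavity gives $w(k)\ge ce^{\varepsilon/3}$ throughout $[k_1,m_-/n]$. Lemma 3 then excludes partitions of spread at most $c$. For $c=1$, Lemma 4 covers the range $n<m\le k_1n$.

For part 1, let $k_0=\lfloor m_+/n\rfloor$, and fix $\varepsilon'>0$ with $(1+\varepsilon')w(k_0)\le(1-\varepsilon')c$. A *block* is a set of $nk$ items with $k_0\le k<2k_0$. We divide the items into an initial set and $r\le n$ blocks, without looking at values.

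- If $m<n^2k_0$, the initial set has $m\bmod n$ items. Put them in distinct bundles.
- Otherwise take $r=n$ blocks of $nk_0$ items. Partition the initial set with spread $O(\sqrt n)$, using [MS22].

In both cases the initial partition has spread at most $r$.

Add the blocks in turn using Proposition 5, with parameters $\varepsilon'$, $K=c+3$, and $B+1$. For block $l$, the offsets are the bundle values from the earlier blocks plus $l/r$ times the initial bundle values. They are independent of block $l$. By induction each agent's offsets differ by at most $c+1$, so subtracting a constant for each agent puts them in $[-K,K]$.

All steps succeed with probability at least $1-n^{-B}$. The final spread is at most $(1-\varepsilon')c$, and for each agent every bundle has $c$ items worth at least $1-\varepsilon'$. The partition is therefore symEF$c$. ∎

## 4 Relationship with the Item Graph

The sufficient condition of [JK24] cuts each agent's ranking into consecutive $n$-tuples and asks for a partition that separates every tuple. Equivalently, it asks for an $n$-coloring of their *item graph*. In the range where Theorem 1 supplies symEF1 partitions, this condition typically fails.

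**Proposition 15.** *If $n$ divides $m$ and $m\ge n^2/3$, the item graph is $n$-colorable with probability $o(1)$.*

*Proof.* Let $k=m/n$. Any $n$-coloring is an equipartition. A fixed equipartition separates the tuples of a uniformly random ranking with probability
$$\frac{(n!)^k(k!)^n}{m!}\le\Big(\frac{n!}{n^n}\Big)^k(m+1)^n\le e^{-m/2}.$$
The expected number of colorings is thus at most $n^me^{-nm/2}$. ∎

## 5 Conclusion

Under our assumptions on $\mathcal D$, symmetric fairness typically disappears as soon as $m>n$ and returns at about $n/2$ items per bundle. Below that point, Lemma 3 gives a lower bound on the spread that we expect to be tight.

**Conjecture 16.** *For fixed $\alpha\in(0,1/2)$ and $m=\lfloor\alpha n^2\rfloor$, the minimum spread is $(1+o(1))\,\sigma\sqrt{2\pi\alpha}\;n^{1/2-\alpha}$ with high probability.*

Our proof needs a density, so it does not cover the integer values simulated in [JK24]. We expect the same leading term there.

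**Conjecture 17.** *For fixed $M\ge1$ and values uniform on $\{0,\dots,M\}$, a symEF1 partition of $\lfloor\alpha n^2\rfloor$ items exists with probability tending to $1$ if $\alpha>1/2$, and to $0$ if $0<\alpha<1/2$.*

Finally, we do not know whether a polynomial-time algorithm can find these partitions when $m$ is polynomial in $n$.

## References

- [ALS21] E. Abbe, S. Li, A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. arXiv:2102.13069.
- [Alt22] D. Altschuler. Critical window of the symmetric perceptron. arXiv:2205.02319.
- [AN22] D. Altschuler, J. Niles-Weed. The discrepancy of random rectangular matrices. arXiv:2101.04036.
- [Bal86] K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97, 1986.
- [Bal89] K. Ball. Volumes of sections of cubes and related problems. *Lecture Notes in Math.* 1376, 1989.
- [Bon70] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 1970.
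- [CLS25] I. Caragiannis, K. G. Larsen, S. Shyam. A new lower bound for multicolor discrepancy with applications to fair division. *SAGT*, 2025.
- [DGK+14] J. Dickerson, J. Goldman, J. Karp, A. Procaccia, T. Sandholm. The computational rise and fall of fairness. *AAAI*, 2014.
- [FS20] C. Franks, M. Saks. On the discrepancy of random matrices with many columns. arXiv:1807.04318.
- [Geb41] H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21, 1941.
- [HR19] R. Hoberg, T. Rothvoss. A Fourier-analytic approach for the discrepancy of random set systems. arXiv:1806.04484.
- [JK24] C. Johnston, A. M. Kazachkov. Symmetrically fair allocations of indivisible goods. arXiv:2406.13824.
- [Mau79] B. Maurey. Construction de suites symétriques. *C. R. Acad. Sci. Paris* 288, 1979.
- [MM26] P. Manurangsi, R. Meka. Tight lower bound for multicolor discrepancy. *TheoretiCS*, 2026. arXiv:2504.18489.
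- [MS21] P. Manurangsi, W. Suksompong. Closing gaps in asymptotic fair division. arXiv:2004.05563.
- [MS22] P. Manurangsi, W. Suksompong. Almost envy-freeness for groups: improved bounds via discrepancy theory. *Theoret. Comput. Sci.* 930, 2022.
- [PX21] W. Perkins, C. Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. arXiv:2102.05163.
- [SS23] A. Sah, M. Sawhney. Distribution of the threshold for the symmetric perceptron. arXiv:2301.10701.
- [TMR20] P. Turner, R. Meka, P. Rigollet. Balancing Gaussian vectors in high dimension. arXiv:1910.13972.

## Appendix A: Proof of Lemma 14

**All pairs.** Each singular value $\lambda_i$ contributes at most $\lambda_i^2(\log\Lambda+o(1))$ to $\Xi$. Also $\|Q\|_F^2\le\|N\|_F^2/k^2\le H+O(n^{0.01})$. Lemma 10, inequality (2), and $R\le CI$ give the claim for arbitrary pairs.

**The bound on $I$ under $\mathcal E$.** Evaluate $Q=Q^{\rm light}+Q^{\rm heavy}$ on the singular vectors of $Q$. This gives $\lambda_i=a_i+b_i$, where
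$$|a_i|\le\delta,\qquad\sum a_i^2=O(1),\qquad\sum b_i^2\le H.$$
The contribution of $\lambda_i$ to $\Xi$ is bounded as follows.

- If $\lambda_i>1-\kappa$, then $b_i^2\ge1-4\kappa$, and it is at most $b_i^2(\log\Lambda+o(1))$.
- If $1/2<\lambda_i\le1-\kappa$, it is $O(\log\log n)\le b_i^2\log\Lambda$.
- If $\lambda_i\le1/2$, it is at most $\lambda_i^2\le2a_i^2+2b_i^2$.

Since $\|Q\|_F^2=O(1+H)$, Lemma 10 and (2) give
$$n\log I\le Cn+\Psi-k\big(\tfrac12\beta H+X\log^{3/4}n\big).\tag{12}$$

**The bound on $R$ under $\mathcal E$.** Inequality (12) suffices when $\frac12\beta H+X\log^{3/4}n$ exceeds a large constant. So assume $H=O(1)$ and $X=O(\log^{-3/4}n)$.

Call a cell a *twin* if $\alpha_e>1/2$. Twins occupy distinct rows and distinct columns, and their number $r$ is $O(1)$. Put $U=\sum_{\text{twins}}(1-\alpha_e)\le2X$. The other heavy cells have $\sum\alpha_e\le2X$. Therefore
$$r-2U\le H\le r-U+4X^2.$$

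*Case 1: $r=0$.* Here $\Delta=O(\delta+X)$. By (9), $n\log R\le Cn(\delta+X)\le Cn\delta+\Psi$.

*Case 2: $r\ge1$ and $U\ge\log^{-5/4}n$.* Here $H<r(1-4\kappa)$, so at most $r-1$ singular values exceed $1-\kappa$. Lemma 10 gives
$$\log R\le(r-1)\log\Lambda+O(\log\log n)\le H\log\Lambda\le\Psi/n.$$

*Case 3: $r\ge1$ and $U<\log^{-5/4}n$.* Delete from $x$ and $y$ the bundles that contain a twin, obtaining families $x'$ and $y'$. Deleting $r$ rows and columns does not increase $\|Q^{\rm light}\|$, and it changes $\|Q^{\rm light}\|_F^2$ by $O(n^{-0.98})$. Hence $\Delta(x',y')=O(\delta+X)$, and (9) gives $R(x',y')=1+o(1)$.

In $\mathbb EG_xG_y$, integrate first over the values of the items in one twin, holding all other variables fixed. These values appear only in their factors $h^2$ and, through their sum, in two factors $g$. Under the law weighted by $h^2$, their sum has density at most $(1+o(1))(2\pi k)^{-1/2}$ by (4). The product of two translates of $g$ has integral at most $1/w_0$. Each twin thus contributes a factor of at most $(1+o(1))\Lambda/(2\pi k)$.

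What remains is $G_{x'}G_{y'}$ times $2Uk$ extra factors $h$, whose product is $1+o(1)$. By Lemma 8,
$$R(x,y)\le(1+o(1))\Big(\frac\Lambda{2\pi k}\Big)^r\frac{p_{x'}p_{y'}}{p_xp_y}\,R(x',y')\le(1+o(1))\Lambda^r.$$
Finally, $U\log\Lambda=o(1)$, so $\log R\le H\log\Lambda+o(1)$. Since $H\ge1/4$, inequality (2) gives $n\log R\le\Psi$. ∎
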